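# Global Adaptive Control of Nonlinear Volterra Hyperbolic PDEs: A Sharp Growth–Entropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—For strict-feedback ODEs, adaptive backstepping is global however fast the nonlinearities grow. We determine how much of this survives for a boundary-controlled transport PDE with an unknown nonlinear Volterra operator. The plant belongs to a known class whose Lipschitz constant at amplitude $r$ is of order $g(r)=o(\log^2r)$, and whose members can be specified to relative accuracy $1/z$ by $H(z)$ bits. Under an explicit condition on $g$ and $H$, one boundary sensor suffices for global stabilization. The condition is sharp when $g(r)/\log^\beta r$ is eventually nonincreasing for some $\beta<2$: if it fails, some class with the same $g$ and $H$ defeats every deterministic causal controller, even one that measures the whole state exactly. The counterexample needs no disturbance, and it can be built from entire Volterra series if an arbitrarily small disturbance is allowed. For polynomial entropy, the critical growth of the nonlinearity is $r(\log\log r)^2$. For linear parametrizations with infinitely many unknowns, a state-feedback design achieves global tracking under an analogous condition, which is sharp in the same sense.

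## I. Introduction

Adaptive feedback linearization of ODEs developed in two steps. Sastry and Isidori [1] obtained global results under Lipschitz-type growth conditions. Kanellakopoulos, Kokotović, and Morse [2] then removed the growth conditions for strict-feedback systems. This paper takes the first step for nonlinear Volterra hyperbolic PDEs and finds how far the second can go.

When its Volterra series is known, such a PDE can be feedback-linearized near the origin [3], [4]. When it is linear and unknown, global adaptive designs are available [5], [6]. Krstic [7] treats plants that are both nonlinear and unknown, with a passive identifier, a truncated backstepping law, and a neural operator for the gains. That result is local in both the state and the initial parameter error.

Two features stand in the way of a global result. The input needs time to cross the domain, and during that time a nonlinearity with Lipschitz constant $g$ can amplify a modeling error by $e^{c\sqrt g}$. Also, the uncertainty is infinite-dimensional, so the larger state may excite a part of the plant that has not yet been identified. We show that the outcome is decided by comparing two numbers: the number of bits that describe the plant to accuracy $e^{-c\sqrt{g(r)}}$, and the number $\log r/\sqrt{g(r)}$ of such amplifications needed to reach amplitude $r$.

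Limits of this kind are known for finite-dimensional discrete-time systems, from Guo's critical exponent [8] and the Xie–Guo threshold [9] to the recent work of Liu [10], [11]. The use of metric entropy to measure plant uncertainty goes back to Zames [12]. We know of no earlier growth criterion for adaptive control of this PDE class, in which the controller may observe the whole state continuously and may probe with arbitrary signals.

We prove three results. (i) Under the growth–entropy condition (12), boundary output feedback stabilizes the plant globally, and no parametrization is required (Theorem 1). (ii) For linearly parametrized plants satisfying the analogous condition, certainty-equivalence state feedback achieves global tracking with no prior bound on the parameters (Theorem 2). (iii) For regular $g$, neither condition can be weakened for deterministic controllers (Theorem 3). The designs use no series truncation, kernel PDEs, or persistence of excitation.

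Several tools are borrowed. Predicting along characteristics and then solving the PDE sideways is due to Strecker and Aamo [13]. Theorem 1 adapts the halving algorithm of online learning [14]. Control with data-consistent models is studied in [15], and the counting argument behind Theorem 2 is related to the eluder dimension [16]. Choosing the unknown function only where the trajectory has not yet been is the adversary's strategy in [9]. The new ingredients are a causal median law whose failures cost only $e^{c\sqrt g}$, and a plant that cannot be identified by harmless probing.

Our results do not contain those of [7], which allow polynomial growth, are stated in $L^2$, and address real-time computation. We work in the supremum norm and make no claim of computational efficiency.

*Notation.* $\mathbb B$ is the space of bounded Borel functions on $[0,1)$. The symbol $\|\cdot\|$ denotes the supremum of the absolute value over the domain in question, and $\|\cdot\|_2$ is the $\ell^2$ norm. The map $\operatorname{sat}_A$ clips to $[-A,A]$. The median of $n$ numbers is the $\lceil n/2\rceil$-th smallest.

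Sections II–IV give the plant, the controllers, and the theorems. Sections V–VII prove the positive results, and Sections VIII and IX prove the converse. Section X gives examples.

## II. Plant and Standing Assumptions

We consider
$$u_t=u_x+F[u]+d,\qquad u(1,t)=U(t),\qquad y(t)=u(0,t),\tag{1}$$
for $x\in[0,1)$ and $t\ge0$, with $u(\cdot,0)=u_0\in\mathbb B$ and $F[u](x,t)=F[u(\cdot,t)](x)$. The disturbance $d$ and the measured output $y_m$ are Borel functions with $|d|\le\delta$ and $|y_m-y|\le\delta$, where $\delta\ge0$ is known. The motivating operators are the series of [7],
$$F[v](x)=\sum_{n\ge1}\int_{0\le\xi_n\le\dots\le\xi_1\le x}f_n(x,\xi)\prod_{i=1}^nv(\xi_i)\,d\xi,\qquad \|f_n\|\le\frac{n!\,D_f}{\rho_f^{\,n-1}}.\tag{2}$$

Solutions are understood along characteristics. Define the *inflow* by $p(\tau)=u_0(\tau)$ for $\tau<1$ and $p(\tau)=U(\tau-1)$ for $\tau\ge1$. A solution is a locally bounded Borel function satisfying
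$$u(x,t)=p(x+t)+\mathcal I(F[u]+d)(x,t),\qquad \mathcal If(x,t):=\int_{(x+t-1)_+}^tf(x+t-s,s)\,ds.\tag{3}$$

Throughout, $g:[0,\infty)\to[1,\infty)$ is nondecreasing and $g(r)=o(\log^2r)$. This will give global existence. The same growth appears in Zuazua's controllability theorem for the semilinear wave equation [17].

**Assumption 1 (Growth).** The plant belongs to a known class $\mathcal F$ of maps $F:\mathbb B\to\mathbb B$ with $F[0]=0$. There is $D\ge1$ such that, for all $F\in\mathcal F$, $x\in[0,1)$, and $\|v\|,\|v'\|\le r$,
$$|F[v](x)-F[v'](x)|\le Dg(r)\int_0^x|v-v'|\,d\xi.\tag{4}$$

**Assumption 2 (Entropy).** There is a nondecreasing $H:[1,\infty)\to[1,\infty)$ with the following property. For all $r,z\ge1$, some subset of $\mathcal F$ with at most $2^{H(z)}$ elements contains, for each $F\in\mathcal F$, an element $\hat F$ with
$$\|F[v]-\hat F[v]\|\le\frac{Dg(r)}{z}\|v\|\qquad\text{for }\|v\|\le r.\tag{5}$$

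A class satisfying both assumptions is *of type* $(g,H)$. The second design uses the following assumption instead.

**Assumption 3 (Linear parametrization).** The plant is $F_\theta=F_0+\sum_{j\ge1}\sigma_j\theta_j\Phi_j$, with $\theta\in\ell^2$ unknown. The weights $1=\sigma_1\ge\sigma_2\ge\dots\ge0$ and the maps $F_0,\Phi_j:\mathbb B\to\mathbb B$ are known, and these maps vanish at $0$. Inequality (4) holds for $F_0$, and also for the vector $(\Phi_j)_j$ with the $\ell^2$ norm on its left side.

The number of parameters that matter at accuracy $1/z$ is then measured by
$$N(z):=\#\{j\ge1:\ j\le z\sigma_j\},\qquad 1\le N(z)\le z\quad(z\ge1).\tag{6}$$

## III. Adaptive Controllers

### A. Input–output map

For $T\le3$, let $\Delta_T=\{0\le x\le1,\ t\ge0,\ x+t<T\}$. The solution on $\Delta_T$ is determined by the inflow on $[0,T)$ through (3). It is also determined by the output on $[0,T)$ through the equivalent *sideways* equation
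$$u(x,t)=y(x+t)-\int_0^x(F[u]+d)(\xi,x+t-\xi)\,d\xi.\tag{7}$$
Section V proves both facts. For $d=0$, the map $\mathcal T_F:p\mapsto y$ is therefore a causal bijection with a causal inverse. We write signals as lists of blocks of unit length, as in $p=(u_0,U|_{[0,1)},U|_{[1,2)})$.

Set
$$F^R[v]:=F[\operatorname{sat}_Rv],\qquad S(R):=e^{10\sqrt{Dg(R)}}.$$

### B. Output-feedback design

The controller works in cycles of length two. On $[2k,2k+1)$ it applies $U=0$ and records
$$\eta_k:=y_m(2k+\cdot)\in\mathbb B,\qquad Z_k:=\|\eta_k\|+2\delta.$$
At $t=1$ it fixes the least positive integer $R$ for which
$$S^{9\bar H+12}Z_0\le R,\qquad S:=S(R),\quad\bar H:=H(S^{13}).\tag{8}$$
The initial model set $\mathcal M_0$ consists of the operators $\hat F^R$, where $\hat F$ ranges over the subset in Assumption 2 with $r=R$ and $z=S^{13}$.

Each model $E\in\mathcal M_k$ estimates $u(\cdot,2k)$ by $\hat u^E=\mathcal T_E^{-1}\eta_k$. For a candidate input $V\in\mathbb B$, it predicts that $\eta_{k+1}$ will be the third block of $\mathcal T_E(\hat u^E,0,V)$. Write this block as $V+P_k^E[V]$.

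On $[2k+1,2k+2)$ the controller applies $U(2k+1+\tau)=V_k(\tau)$, where $V_k$ solves
$$V_k(\tau)=-\operatorname{sat}_{S^5Z_k}\Big(\operatorname*{median}_{E\in\mathcal M_k}P_k^E[V_k](\tau)\Big).\tag{9}$$
After recording $\eta_{k+1}$, it keeps the models that predicted well:
$$\mathcal M_{k+1}=\big\{E\in\mathcal M_k:\ \|V_k+P_k^E[V_k]-\eta_{k+1}\|\le S^3e_k\big\},\qquad e_k:=\delta+S^{-5}Z_k.\tag{10}$$

### C. Certainty-equivalence design

Suppose Assumption 3 holds, the state is measured exactly, and $y_r$ is a known bounded Borel reference. Let $Q=\Delta_2\cap\{t\le1\}$. With the time origin moved to the integer $i$, define on $Q$ the residual
$$\mathcal E_i(\vartheta):=u-p(x+t)-\mathcal IF_\vartheta[u].$$
At time $k$, compute
$$\hat\theta_k:=\arg\min\big\{\|\vartheta\|_2:\ \|\mathcal E_i(\vartheta)\|\le\delta\ \text{ for }0\le i<k\big\}.\tag{11}$$
The constraint set is closed and convex. It contains $\theta$, because $\mathcal E_i(\theta)=\mathcal Id$.

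Let $\mathcal T_k$ be the input–output map of $F_{\hat\theta_k}$. The input on $[k,k+1)$ is the second block of
$$\mathcal T_k^{-1}\big(\mathcal T_ku(\cdot,k),\ y_r(k+1+\cdot)\big).$$

## IV. Main Results

The *growth–entropy condition* is
$$\liminf_{r\to\infty}\ \frac{\sqrt{g(r)}\;H\big(e^{c\sqrt{g(r)}}\big)}{\log r}=0\qquad\text{for every }c>0.\tag{12}$$

**Theorem 1 (Global output-feedback stabilization).** *Let $\mathcal F$ be of type $(g,H)$ and let (12) hold. The controller of Section III-B is well defined, and there is a nondecreasing function $\mu$ such that, for every $F\in\mathcal F$ and $u_0\in\mathbb B$, the closed loop has a unique solution and*
$$\|u(\cdot,t)\|+|U(t)|\le\mu(\|u_0\|+\delta)\,\big(e^{-5t}\|u_0\|+\delta\big),\qquad t\ge0.\tag{13}$$

**Theorem 2 (Global adaptive tracking).** *Let Assumption 3 hold, and let (12) hold with $H=N$. For every $\theta\in\ell^2$, $u_0\in\mathbb B$, and bounded $y_r$, the closed loop of Section III-C has a unique solution, and:*

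1. *$\sup_t\big(\|u(\cdot,t)\|+|U(t)|\big)\le\mu\,(\|u_0\|+\|y_r\|+\delta)$;*
2. *$\limsup_{t\to\infty}|y(t)-y_r(t)|\le\mu\delta$;*
3. *if $y_r=0$ and $\delta=0$, then $\|u(\cdot,k)\|\le(\mu/\sqrt k)^k\|u_0\|$ for $k\ge1$.*

*The constant $\mu$ depends only on $D,g,\sigma$ and an upper bound for $\|\theta\|_2+\|u_0\|+\|y_r\|+\delta$. The controller does not use this bound.*

For the converse, a *controller* is any deterministic rule that assigns $U(t)$ from the exact history $u|_{[0,1)\times[0,t]}$. It is *admissible* for a class and an initial state if, for every plant in the class and every allowed disturbance, the closed loop has exactly one bounded solution on each interval $[0,T]$. We use the regularity hypothesis
$$g(r)/\log^\beta r\ \text{ is nonincreasing for large } r,\ \text{ for some }\beta\in(0,2).\tag{14}$$

**Theorem 3 (Impossibility).** *Let $H:[1,\infty)\to[1,\infty)$ be nondecreasing. Suppose (14) holds and (12) fails.*

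1. *With $d=0$, there are a class of type $(g,H)$ and an initial state such that every admissible controller gives an unbounded output for some plant in the class.*
2. *For each $\delta>0$, the same holds, with some disturbance $|d|\le\delta$, for a class of type $(g,H)$ consisting of entire Volterra series. That is, (2) holds for every $\rho_f$ with a suitable $D_f$.*
3. *If $H=N$ for a sequence $\sigma$, each of these classes can be chosen inside $\{F_\theta:\|\theta\|_2\le1\}$, for a parametrization satisfying Assumption 3 with that $\sigma$.*

Each plant in Theorem 3 is globally stabilizable when it is known, by Theorem 1 with $H\equiv1$. The obstruction comes from the uncertainty.

**Corollary 1 (Critical growth).** *Assume (14) and fix $\delta\ge0$. Every class of type $(g,H)$ admits a controller keeping all solutions bounded if and only if (12) holds. The same is true of the parametrizations in Assumption 3, with $H=N$. In the cases below, with $a>0$, condition (12) is equivalent to $\liminf_{r\to\infty}g(r)/g_*(r)=0$.*

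| Order of $H(z)$ or $N(z)$ | Typical uncertainty | $g_*(r)$ |
|---|---|---|
| $1+\log z$ | finitely many bounded parameters, Lipschitz dependence | $\log r$ |
| $(1+\log z)^a$ | bounded sets of analytic kernels | $(\log r)^{2/(a+1)}$ |
| $z^a$ | bounded sets of Lipschitz kernels, or $\sigma_j\equiv1$ | $(\log\log r)^2$ |

The equivalences follow from Theorems 1–3, and the table follows by substitution in (12). Necessity concerns the worst class of a given type. A particular class with additional structure may be stabilizable when (12) fails.

## V. Forward and Sideways Estimates

**Lemma 1 (Flow estimates).** *Let $F[0]=0$, and let (4) hold for all $v,v'$ with a constant $L\ge1$ in place of $Dg(r)$. Put $S=e^{10\sqrt L}$. For bounded data, each of (3) and (7) has exactly one bounded solution on $\Delta_T$, $T\le3$. Any two solutions satisfy*
$$\|u-u'\|\le S\big(\|p-p'\|+\|\mathcal I(d-d')\|\big),\tag{15}$$
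$$\|u-u'\|\le S\big(\|y-y'\|+\|d-d'\|\big).\tag{16}$$
*Estimate (15) also holds on $Q$. Moreover,*
$$\big|(\mathcal T_Fp-p)(\tau)-(\mathcal T_Fp'-p')(\tau)\big|\le LS\int_0^\tau\sup_{[0,s]}|p-p'|\,ds.\tag{17}$$

*Proof.* By (4), $F[v](x)$ depends only on $v|_{[0,x]}$, so both equations make sense on $\Delta_T$. Also, $F$ is continuous from the $L^1$ norm to the supremum norm, so $F[u]$ is jointly Borel. With $\lambda=\sqrt{2L}$,
$$L\int_{(x+t-1)_+}^t\int_0^{x+t-s}e^{\lambda(\xi+2s)}\,d\xi\,ds\le\tfrac12e^{\lambda(x+2t)},\qquad L\int_0^x\!\!\int_0^\xi e^{\lambda s}\,ds\,d\xi\le\tfrac12e^{\lambda x}.\tag{18}$$
Hence the right sides of (3) and (7) are contractions of ratio $1/2$ in the norms $\sup|u|e^{-\lambda(x+2t)}$ and $\sup|u|e^{-\lambda x}$, respectively. The first statement is equally true on $Q$. Since $x+2t\le6$ and $2e^{6\lambda}\le S$, we obtain existence, uniqueness, (15), and (16).

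By causality, (15) with $d=d'=0$ gives $|u-u'|(\xi,t)\le S\sup_{[0,\xi+t]}|p-p'|$. Insert this in (4) and integrate along the characteristic $x+t=\tau$ to get (17). ∎

We will use $\|\mathcal If\|\le\|f\|$, $L\le S$, and $S\ge e^{10}$ without comment.

Under Assumption 1, Lemma 1 applies to $F^R$ with $S=S(R)$, and a solution for $F^R$ that is bounded by $R$ is a solution for $F$. Since $S(R)=R^{o(1)}$, this covers any bounded data once $R$ is large. Two bounded solutions for $F$ solve the same truncated problem, so they coincide. Thus (3) and (7) are uniquely solvable for $F$, and solutions of (1) exist for all time.

For $F$ itself, (15) and (16) hold with $S=S(R)$ whenever both solutions are bounded by $R$. Comparison with the zero solution is valid whenever the resulting bound is at most $R$.

**Lemma 2 (Median equation).** *For every $\zeta\in\mathbb B$, $A\ge0$, and nonempty $\mathcal M\subset\mathcal M_0$, the equation*
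$$V=\operatorname{sat}_A\Big(\zeta-\operatorname*{median}_{E\in\mathcal M}P_k^E[V]\Big)$$
*has exactly one solution in $\mathbb B$.*

*Proof.* Saturation and the median are 1-Lipschitz in the maximum norm. By (17), the $n$-th iterate of the right side has Lipschitz constant at most $(LS)^n/n!$, which is less than one for large $n$. ∎

## VI. Proof of Theorem 1

Condition (12) with $c=130\sqrt D$ shows that an integer $R$ satisfying (8) exists. By (5), some $E_*\in\mathcal M_0$ satisfies
$$\|F[v]-E_*[v]\|\le S^{-12}\|v\|\qquad\text{for }\|v\|\le R.$$
Write $\mathcal T_*,\hat u_*,P_*$ for the objects associated with $E_*$. We prove by induction that
$$E_*\in\mathcal M_k,\qquad S^7Z_k\le R.\tag{19}$$
This holds for $k=0$. Assume it for $k$ and move the time origin to $2k$. Lemma 2 defines $V_k$.

**Step 1: The accurate model is retained.** By (16) on $\Delta_1$, the state at the start of the cycle has norm at most $SZ_k$. By (15),
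$$\|u\|\le S(S^5Z_k+\delta)\le S^7Z_k\le R\qquad\text{on }\Delta_3.\tag{20}$$
On $\Delta_3$, therefore, $u$ solves the model $E_*$ with the disturbance $d+F[u]-E_*[u]$, whose norm is at most $e_k$.

By (16), the error of the state estimate $\hat u_*$ is at most $2Se_k$. By (15),
$$\|V_k+P_*[V_k]-\eta_{k+1}\|\le S(2Se_k+e_k)+\delta\le S^3e_k.$$
Thus $E_*\in\mathcal M_{k+1}$. From (20) we also obtain
$$Z_{k+1}\le S^7Z_k+3\delta\le S^8Z_k.\tag{21}$$

**Step 2: The state contracts unless the model set is halved.** Suppose $|\mathcal M_{k+1}|>|\mathcal M_k|/2$. At each $\tau$, the median in (9) then lies between the values of two retained models. By (10), the function
$$\zeta:=P_*[V_k]-\operatorname*{median}_{E\in\mathcal M_k}P_k^E[V_k]$$
satisfies $\|\zeta\|\le2S^3e_k\le S^4Z_k$. With this $\zeta$ fixed, $V_k$ solves
$$V=\operatorname{sat}_{S^5Z_k}\big(\zeta-P_*[V]\big).\tag{22}$$

Let $V'$ be the third block of $\mathcal T_*^{-1}(\mathcal T_*(\hat u_*,0),\zeta)$. By causality, $V'+P_*[V']=\zeta$. By Lemma 1,
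$$\|V'\|\le S\max(S^2Z_k,\|\zeta\|)\le S^5Z_k.$$
Hence $V'$ also solves (22), and Lemma 2 gives $V_k=V'$. In particular, the saturation in (9) is inactive.

The prediction of $E_*$ is therefore $\zeta$. It follows that $\|\eta_{k+1}\|\le3S^3e_k$ and
$$Z_{k+1}\le S^{-1}Z_k+S^4\delta.\tag{23}$$

**Step 3: Counting.** Let $n_k$ be the number of cycles before cycle $k$ in which the hypothesis of Step 2 fails. Each such cycle at least halves the model set. Since $\mathcal M_{k+1}$ is nonempty, $n_{k+1}\le\bar H$. Inequalities (21) and (23) give, by induction on $i\le k+1$,
$$Z_i\le S^{9n_i}\big(S^{-i}Z_0+2S^4\delta\big)\le S^{9\bar H+5}Z_0.\tag{24}$$
With (8), this proves (19) for $k+1$.

Finally, (15) gives $Z_0\le S\|u_0\|+S^2\delta$. Combining (20) and (24) for $t\in[2k,2k+2)$ yields
$$\max\big(\|u(\cdot,t)\|,|U(t)|\big)\le S^{9\bar H+12}\big(S^{-t/2}\|u_0\|+\delta\big).$$
The numbers $R,S,\bar H$ are nondecreasing in $Z_0$. By Section V, $Z_0$ is bounded, uniformly over $\mathcal F$, by a nondecreasing function of $\|u_0\|+\delta$. This proves (13). ∎

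## VII. Proof of Theorem 2

The solution exists and is unique by Section V, one unit interval at a time. Let $B\ge1$ bound $\|\theta\|_2+\|u_0\|+\|y_r\|+\delta$, and put $q_k=\hat\theta_{k+1}-\hat\theta_k$. The convex sets in (11) are nested, so $\|\hat\theta_{k+1}\|_2^2\ge\|\hat\theta_k\|_2^2+\|q_k\|_2^2$. Therefore
$$\|\hat\theta_k\|_2\le B,\qquad\sum_k\|q_k\|_2^2\le B^2.\tag{25}$$

In this section set
$$S=e^{10\sqrt{(1+B)Dg(R)}},\qquad\nu=\frac1{2S^5},\qquad W=\frac B\nu,\qquad m=2N(W^2)+2.$$
By (12) with $H=N$, we can fix $R$ so that $W^{6m}B\le R$. Also put
$$\Sigma=\operatorname{diag}(\sigma_j),\qquad\bar y=\|y_r\|+\delta,\qquad Z_k=\|u(\cdot,k)\|+\bar y,\qquad Z_*=W^{4m}Z_0.$$
If $Z_0=0$ the solution is zero, so assume $Z_0>0$.

**Step 1: One interval.** Suppose $S^3Z_k\le R$ and move the time origin to $k$. Let $\hat u$ be the model solution on $\Delta_2$ that defines the input. Lemma 1 gives
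$$\|\hat u\|\le S^2(Z_k-\delta),\qquad\|\hat u(\cdot,1)\|\le S\|y_r\|,\qquad\|u\|\le S^3Z_k\ \text{ on }Q.$$
The linear map $A_k\vartheta:=\mathcal I\sum_j\vartheta_j\Phi_j[u]$, from $\ell^2$ to bounded functions on $Q$, thus has norm at most $S^4Z_k$. Define
$$\nu_k:=\frac{\|A_k\Sigma q_k\|}{S^4Z_k}\le\|q_k\|_2,$$
with $\nu_k=0$ if $Z_k=0$.

The function $u$ solves the model $F_{\hat\theta_k}$ with a disturbance $d'$ for which
$$\mathcal Id'=\mathcal E_k(\hat\theta_k)=\mathcal E_k(\hat\theta_{k+1})+A_k\Sigma q_k.$$
By (11) and (15), $\|u-\hat u\|\le S\delta+S^5\nu_kZ_k$ on $Q$. Hence
$$Z_{k+1}\le2S\bar y+S^5\nu_kZ_k.\tag{26}$$

**Step 2: Large errors are few.** Call $k$ *exceptional* if $Z_*\le Z_k\le R/S^3$ and $\nu_k>\nu$. We claim that fewer than $m$ indices are exceptional.

Suppose $k_1<\dots<k_m$ are. Evaluating $\pm A_{k_i}/(S^4Z_{k_i})$ at a suitable point of $Q$ gives a vector $a_i\in\ell^2$ with $\|a_i\|_2\le1$ and $\langle a_i,\Sigma q_{k_i}\rangle>\nu$. Consider the matrix $M_{il}=\langle a_i,\Sigma q_{k_l}\rangle$, whose entries are bounded by $B$.

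For $i<l$, both $\hat\theta_{k_l}$ and $\hat\theta_{k_l+1}$ satisfy the constraint with index $k_i$. Hence
$$|M_{il}|\le\frac{2\delta}{S^4Z_*}\le\tfrac14W^{-4m}.$$
Every permutation other than the identity uses an entry above the diagonal. Since $m\le W^3$ by (6),
$$\det M\ge\nu^m-\tfrac14m!\,B^mW^{-4m}\ge\tfrac34\nu^m.$$

On the other hand, the $m$-th exterior power of $\Sigma$ has norm $\sigma_1\cdots\sigma_m$. Hadamard's inequality, (25), and the arithmetic–geometric mean inequality give
$$\det M\le\sigma_1\cdots\sigma_m\prod_l\|q_{k_l}\|_2\le\Big(\frac{\sigma_{m/2}B^2}{m}\Big)^{m/2}.$$
Since $m/2>N(W^2)$, we have $\sigma_{m/2}<m/(2W^2)$. Thus $\det M\le\nu^m/2$, a contradiction.

**Step 3: Boundedness.** We have $4S\bar y\le Z_*$. While $S^3Z_k\le R$, inequality (26) therefore gives $Z_{k+1}\le W\max(Z_k,Z_*)$. It gives $Z_{k+1}\le Z_k$ if, in addition, $Z_k\ge Z_*$ and $k$ is not exceptional.

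By induction, $Z_k\le W^{1+n_k}Z_*$, where $n_k\le m-1$ counts the exceptional indices before $k$. Consequently
$$S^3Z_k\le W^{6m}Z_0\le R,$$
which closes the induction and proves conclusion 1.

**Step 4: Convergence.** On $\Delta_2$, the functions $u$ and $\hat u$ of Step 1 have the same inflow. Splitting each characteristic at $t=1$ gives
$$\|\mathcal Id'\|\le\|\mathcal E_k(\hat\theta_k)\|+\|\mathcal E_{k+1}(\hat\theta_k)\|\le2\delta+SR\big(2\|q_k\|_2+\|q_{k+1}\|_2\big).$$
The model output on $[k+1,k+2)$ is $y_r$, and $q_k\to0$. Thus (15) yields $\limsup|y-y_r|\le2S\delta$.

If $\bar y=0$, then (25) and (26) give
$$Z_k\le Z_0\prod_{i<k}\big(S^5\|q_i\|_2\big)\le Z_0\big(S^5B/\sqrt k\big)^k.\qquad∎$$

## VIII. Start of the Proof of Theorem 3: Forcing Escape

With exact continuous measurements, a very brief excursion could identify a nonlinearity without harm. We prevent this by making the unknown term depend on a quantity that cannot be large only briefly. Put $\ell=1/12$ and
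$$J(v):=\min_{c\in\mathbb R}\Big\|\int_0^{\,\cdot}v\,d\xi-c\Big\|_{L^2(0,1/2)}.$$

**Lemma 3 (Persistence).** *$J$ is a seminorm with $J(v)\le\int_0^{1/2}|v|$. If $v\ge A\ge0$ on a subinterval of $[0,1/2]$ of length $\ell$, then $J(v)\ge A/144$. If $F[u]+d=0$ for $x<1/2$, then $J(t):=J(u(\cdot,t))$ is continuous and, for $T\ge\ell$,*
$$\operatorname{meas}\{t\in[T-\ell,T+\ell]:\ J(t)\ge J(T)/4\}\ge\ell.\tag{27}$$

*Proof.* The first statement is immediate. For any interval $I$,
$$\min_c\int_I(Y-c)^2=\frac1{2|I|}\iint_{I^2}(Y(s)-Y(s'))^2\,ds\,ds'.\tag{28}$$
Applying this on the subinterval gives $J(v)^2\ge A^2\ell^3/12=(A/144)^2$.

For the last statement, let $Y$ be a primitive of $y$. Since $u(x,t)=y(t+x)$ for $x\le1/2$, the number $J(t)$ is the distance from $Y$ to the constants in $L^2(t,t+1/2)$. It is therefore continuous.

For $s\in[0,\ell]$, write $J_\pm=J(T\pm s)$ and let $c_\pm$ be the minimizing constants. The two windows overlap in length at least $1/3$, so $|c_+-c_-|\le\sqrt3(J_++J_-)$. They also cover $[T,T+1/2]$, whence
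$$J(T)\le J_++J_-+\sqrt s\,|c_+-c_-|\le2(J_++J_-).$$
For each $s$, one of $J_\pm$ is thus at least $J(T)/4$. ∎

Let $\chi$ be the indicator of $[1/2,1)$. For a binary sequence $b=(b_j)_{j\ge j_0}$, define
$$F_b[v](x)=\chi(x)\Big[\psi\Big(\int_0^xv\Big)+h_b(J(v))\Big],\tag{29}$$
$$h_b=\sum_{j\ge j_0}b_j\varepsilon_j\phi_j,\qquad\phi_j(s)=\min\{(|s|-r_j)_+,\,r_j\}.$$
The bit $b_j$ has no effect until $J$ exceeds $r_j$. The known term $\psi$ then amplifies its effect before the input can respond.

**Lemma 4 (Escape).** *Let $\psi\in C^1$ satisfy $\psi(0)=0$ and $1\le\psi'(s)\le Cg(|s|)$. Suppose that, for all $j\ge j_0$, the numbers $r_j,G_j>0$ and $\varepsilon_j\in(0,1]$ satisfy*
$$r_{j+1}\ge8r_j,\qquad\psi'(s)\ge1+G_j\ \text{ for }|s|\ge\sqrt{r_j},\tag{30}$$
$$48G_j\le\varepsilon_j\sqrt{r_j},\qquad\varepsilon_jr_je^{\ell\sqrt{G_j}}\ge2^{14}r_{j+6}.\tag{31}$$
*Let $d=0$ and $u_0=144\,r_{j_0+1}\mathbf 1_{[1/2+\ell,1)}$. For every admissible controller there is a sequence $b$ for which $y$ is unbounded.*

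*Proof.* The derivatives $\phi_j'$ have disjoint supports, so $h_b$ is 1-Lipschitz and the class satisfies Assumption 1.

Fix the controller. For a given $b$, let $t_j$ be the first time at which $J(t)\ge r_j$. By closed-loop uniqueness, changing bits with indices $\ge j$ does not change the solution on $[0,t_j]$. Call $j$ *fast* for $b$ if
$$\ell\le t_j\le t_{j+1}\le t_j+\ell<\infty.$$

Suppose that $j$ is fast for $b$ and that $b_i=0$ for $i\ge j$. Let $b'$ be obtained from $b$ by setting the $j$-th bit to one. Steps 1–3 show that one of $j+1,\dots,j+5$ is fast for $b$ or for $b'$.

**Step 1: Comparison.** Let $u,u'$ be the two solutions, let $w=u'-u$, and move the time origin to $t_j$. The states agree at that time, and later inputs do not affect $\Delta_1$. Hence $w=\mathcal If$ on $\Delta_1$, where $f=F_{b'}[u']-F_b[u]$ satisfies
$$f\ge\chi\Big[\psi\Big(\int_0^xu'\Big)-\psi\Big(\int_0^xu\Big)-\int_0^x|w|+\varepsilon_j\phi_j(J(u))\Big].\tag{32}$$

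On the bounded range in question, the difference quotients of $\psi$ lie in some interval $[1,C']$. With $w^-=\max(-w,0)$, it follows that $f\ge-(C'+1)\int_0^xw^-$. Thus
$$w^-\le(C'+1)\,\mathcal I\int_0^xw^-,$$
and (18) forces $w^-=0$. Now (30) and (32) give
$$f\ge\chi\Big[G_j\Big(\int_0^xw-2\sqrt{r_j}\Big)_++\varepsilon_j\phi_j(J(u))\Big]\ge0.\tag{33}$$

**Step 2: The bit acts for a definite time.** Apply (27) to $u$ at its hitting time $t_{j+1}$. We get $J\ge r_{j+1}/4\ge2r_j$ on a set of times of measure at least $\ell$. This set lies after $t_j$ and, because $j$ is fast, before $t_j+2\ell$. In shifted time,
$$\int_0^{2\ell}\varepsilon_j\phi_j(J(u))\,dt\ge\Gamma:=\ell\varepsilon_jr_j.$$

**Step 3: Amplification.** Let $x\ge1/2$, $t\ge2\ell$, and $x+t<1$. The characteristic arriving at $(x,t)$ lies in the support of $\chi$ throughout $[0,t]$. By (31), $2G_j\sqrt{r_j}\le\Gamma/2$. Integrating (33) along this characteristic gives
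$$w(x,t)\ge\frac\Gamma2+G_j\int_{2\ell}^t\int_{1/2}^xw(\xi,s)\,d\xi\,ds.$$
Since $w\ge0$, iteration yields
$$w(x,t)\ge\frac\Gamma2\sum_{n\ge0}\frac{\big[G_j(x-\frac12)(t-2\ell)\big]^n}{(n!)^2}.$$

Using $(n!)^2\le(2n)!$, we obtain $w\ge\frac\Gamma4e^{\ell\sqrt{G_j}}$ at $t=3\ell$ for $x\in[\frac12+\ell,\frac12+2\ell]$. These points lie in $\Delta_1$, as $\frac12+5\ell<1$. Because $f\ge0$, the same bound holds at $t=5\ell$ for $x\in[\frac12-\ell,\frac12]$. Lemma 3 and (31) give
$$J(w(\cdot,5\ell))\ge\frac{\varepsilon_jr_je^{\ell\sqrt{G_j}}}{48\cdot144}\ge2r_{j+6}.$$

Since $J$ is a seminorm, one of the two plants has $t_{j+6}\le t_j+5\ell$. For that plant, one of the five increments $t_{i+1}-t_i$ with $j<i\le j+5$ is at most $\ell$, as claimed.

**Step 4: Iteration.** For $b=0$, the solution vanishes where $x+t<\frac12+\ell$, so $t_{j_0}\ge\ell$. The argument of Step 1 gives $u\ge0$ on $\Delta_1$, and hence $u(x,t)\ge u_0(x+t)$ there. Lemma 3 gives $J(2\ell)\ge r_{j_0+1}$. Thus $j_0$ is fast for $b^{(0)}=0$.

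Repeating Steps 1–3 produces indices $j_0<j_1<\dots$ and sequences $b^{(n)}$ such that $j_n$ is fast for $b^{(n)}$. The sequence $b^{(n)}$ vanishes from $j_n$ on, and all later sequences agree with it below $j_n$.

Let $b$ be the pointwise limit. Its solution agrees with that of $b^{(n)}$ up to the time $t_{j_n}$, so $J$ reaches every level $r_{j_n}$. Since $J(t)\le\int_t^{t+1/2}|y|$, the output is unbounded. ∎

## IX. Completing the Proof of Theorem 3

**Step 1: Choice of scales.** Since (12) fails, there are $c,\kappa>0$ such that
$$\sqrt{g(r)}\,H\big(e^{c\sqrt{g(r)}}\big)\ge\kappa\log r\qquad\text{for large }r.$$
In particular $g(r)\to\infty$. By (14), for large $r\le r'$,
$$g(r)\le g(r')\le g(r)\,(\log r'/\log r)^\beta.\tag{34}$$
Hence $\log r/\sqrt{g(r)}$ is eventually continuous and increases strictly to infinity.

For large $j$, define $r_j$ and $\gamma_j$ by
$$\kappa\log r_j=j\gamma_j,\qquad\gamma_j=\sqrt{g(r_j)}.$$
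Put $\varepsilon_j=e^{-c\gamma_j}$ and $\alpha=2/(2-\beta)$. For large $j$ we then have
$$j\le H(1/\varepsilon_j),\qquad r_{j+1}\ge r_je^{\gamma_j/\kappa},\qquad r_{j+6}\le r_je^{7\alpha\gamma_j/\kappa}.\tag{35}$$
The last inequality follows from $\log r_{j+6}\le(1+6/j)^\alpha\log r_j$, which is a consequence of (34).

Let $K=12(c+7\alpha/\kappa+1)$ and $G_j=K^2\gamma_j^2$. With $\mathcal G$ the standard Gaussian density, define
$$\psi(0)=0,\qquad\psi'(s)=1+8K^2\int_{\mathbb R}g(|s-\xi|)\,\mathcal G(\xi)\,d\xi.$$
This function is entire. The integral is at least $g(|s|)/2$ by monotonicity. It is at most $Cg(|s|)$, by (34) and the bound $g(|s-\xi|)\le g(2|s|)+g(2|\xi|)$.

Since $g(\sqrt r)\ge g(r)/4$ for large $r$, conditions (30) hold for large $j$. Conditions (31) also hold for large $j$, because $\gamma_j\to\infty$, $\gamma_j=o(\log r_j)$, and
$$\varepsilon_jr_je^{\ell\sqrt{G_j}}\ge e^{\gamma_j}r_{j+6}.$$
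Fix $j_0\ge2$ so large that all these statements hold for $j\ge j_0$. Then Lemma 4 applies.

**Step 2: Entropy.** Given $z\ge1$, every index with $\varepsilon_j>1/z$ satisfies $j\le H(z)$, by (35). Setting all other bits to zero leaves at most $2^{H(z)}$ plants. It changes $h_b$ by a function that vanishes at zero and has Lipschitz constant at most $1/z$. Since $J(v)\le\|v\|$, inequality (5) holds. The class (29) is thus of type $(g,H)$, which proves conclusion 1.

**Step 3: Entire Volterra series.** Define $\tilde F_b$ by replacing $h_b$ in (29) with
$$\tilde h_b=h_b*\mathcal G-(h_b*\mathcal G)(0).$$
This operation is linear and does not increase Lipschitz constants, so the new class is also of type $(g,H)$. Increasing $j_0$ if necessary, we have $|\tilde h_b-h_b|\le2\varepsilon_{j_0}\le\delta$.

The function $\tilde h_b$ is even and entire, and it vanishes at zero. By (28),
$$J(v)^2=\iint_{[0,1/2]^2}\min(\xi,\xi')\big(1-2\max(\xi,\xi')\big)v(\xi)v(\xi')\,d\xi\,d\xi'.$$
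For $x\ge1/2$, both $(\int_0^xv)^n$ and, for even $n$, $J(v)^n$ are therefore Volterra terms of order $n$ with kernels bounded by $n!$. Cauchy's estimates for $\psi$ and $\tilde h_b$, which are uniform in $b$, give (2) for every $\rho_f$.

An undisturbed solution for $F_b$ is a solution for $\tilde F_b$ with
$$d(x,t)=\chi(x)\,(h_b-\tilde h_b)(J(t)),\qquad|d|\le\delta.\tag{36}$$
It remains to check that a controller admissible for the disturbed class $\{\tilde F_b\}$ is admissible for the undisturbed class $\{F_b\}$.

Suppose the $F_b$ loop has exactly one solution on $[0,T]$, as it does for $T=0$. Its input determines the state where $x+t\le T+1$, and hence determines (36) up to time $T+\frac12$. Every continuation to that time solves the $\tilde F_b$ loop with this fixed $d$, so there is at most one.

Conversely, the solution of that $\tilde F_b$ loop has the given input on $[0,T]$, by closed-loop uniqueness. It therefore has the prescribed state for $x\le\frac12$ and $t\le T+\frac12$, so it is such a continuation. Induction on $T$ gives admissibility, and Lemma 4 gives conclusion 2.

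**Step 4: Linear parametrization.** Let $H=N$. Take $F_0[v]=\chi\psi(\int_0^xv)$, and let $\Phi_j[v]=\chi\phi_j(J(v))$ for $j\ge j_0$ and $\Phi_j=0$ otherwise. Assumption 3 holds because
$$\sum_j|\phi_j(s)-\phi_j(s')|\le|s-s'|.$$
The smoothing of Step 3 preserves this inequality.

By (6) and (35), $\varepsilon_j/\sigma_j\le1/j$. Hence $F_b=F_\theta$ with $\theta_j=b_j\varepsilon_j/\sigma_j$ for $j\ge j_0$ and $\theta_j=0$ otherwise, and likewise for $\tilde F_b$. Since $\|\theta\|_2^2\le\sum_{j\ge2}j^{-2}<1$, conclusion 3 follows. ∎

## X. Illustrations

In the first two examples, $\varphi$ is known, $\varphi(0)=0$, and $|\varphi'(s)|\le Dg(|s|)$ with $g(r)=o((\log\log r)^2)$. This includes every globally Lipschitz $C^1$ function vanishing at zero, whatever its Lipschitz constant.

*A nonlinearly parametrized Volterra series.* Let
$$F[v](x)=\varphi\Big(\int_0^xf(x,\xi)v(\xi)\,d\xi\Big),$$
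where $f$ is unknown, $|f|\le1$, and $\operatorname{Lip}(f)\le L_f$ for a known $L_f$. For entire $\varphi$ this is a series (2), generally of infinite order. A $1/z$-net of the kernels gives (5), and the Kolmogorov–Tikhomirov estimate [18] provides such a net with at most $2^{Cz^2}$ elements. Theorem 1 thus gives global stabilization from $u(0,t)$ alone.

*An unknown kernel of unknown size.* Let
$$F[v](x)=\int_0^xf(x,\xi)\varphi(v(\xi))\,d\xi,$$
with $f$ arbitrary in the Sobolev space $W^{2,2}$ of the triangle. This space embeds in the continuous functions, so expansion in an orthonormal basis verifies Assumption 3 with $\sigma_j\equiv1$. For $\delta=0$, Theorem 2 gives global asymptotic tracking of every bounded reference.

*A global Lipschitz bound is not enough.* Fix $\varepsilon\in(0,1]$. Lemma 4 applies with $r_j=8^j$, $\varepsilon_j\equiv\varepsilon$, $G_j\equiv G$, and $\psi(s)=(1+G)s$, once $G$ and then $j_0$ are large. So for every $\varepsilon$ there is a known linear plant that no deterministic controller stabilizes globally against all $\varepsilon$-Lipschitz Volterra perturbations. This is a PDE counterpart of the impossibility theorem of [9].

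## XI. Conclusions

Global adaptive control of nonlinear Volterra hyperbolic PDEs is possible, and it extends past linear growth. Unlike in the strict-feedback ODE case, growth restrictions cannot be removed. A known plant can be stabilized for every growth bound $g=o(\log^2r)$. With polynomial entropy and $g$ satisfying (14), the worst-case limit falls to $(\log\log r)^2$. Below this limit one boundary sensor suffices, and at this limit exact measurement of the whole state does not.

Three questions remain open here: whether the impossibility holds for entire Volterra series with no disturbance at all, what the exact criterion is when (14) fails, and whether the $2^{\bar H}$ models of the output-feedback design can be replaced by a tractable identifier.
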